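# Upper Bounds from Belief Propagation on Signed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The signs of the interactions can force loopy Belief Propagation to have a unique fixed point, however strong the interactions are. We ask when they force its estimate of the partition function to be an upper bound, and we answer this for arbitrary edge weights. Reweighted belief propagation gives an upper bound for all binary pairwise models with given signs if and only if the weights satisfy the forest inequalities on the *balanced* subgraphs. The tree-reweighted bound imposes these inequalities on all subgraphs. The new weights can be twice as large, and the optimized bound is strictly better on every frustrated model. The same condition characterizes a signed Chow–Liu inequality for entropies and a signed Hadamard-type inequality for determinants. We also show that it is NP-hard to decide whether the signs allow the weights to be nearly doubled or hardly increased at all.

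## 1 Introduction

Loopy Belief Propagation (LBP) [1] approximates the marginals and the partition function of a graphical model through the Bethe free energy [2]. Watanabe [3] discovered that the signs of the interactions alone can guarantee the uniqueness of its fixed point, and he classified the signed graphs for which they do. Frustration is helpful in that theorem: a graph with many cycles can behave like a graph with a single cycle.

In this paper we ask whether frustration also helps with the *value* that the algorithm returns. The standard way to make this value an upper bound is to weight the edges by a point of the spanning tree polytope [4]. Larger weights give a smaller estimate, so one wants the largest weights that are safe. Which weights are safe when the signs are known and the strengths and fields are arbitrary?

We show that the safe weights form an explicit polytope: every balanced subgraph with $k$ vertices must have total weight at most $k-1$. This polytope is strictly larger than the forest polytope as soon as there is a frustrated cycle. It can be almost twice as large even on graphs of large girth. The free energy is often not convex for these weights. Nevertheless the fixed point is unique, and it gives the bound through the usual message equations.

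The proof uses the quadratic form in Ihara's formula for the graph zeta function [6]. Uniqueness in [3] comes from the positivity of this form. We show that an upper bound follows if the form dominates the square of each coordinate. This property makes a sign-truncated entropy concave even after the entropy of one vertex is removed, which lets us condition on the vertices one at a time.

Section 2 collects the background. Section 3 reviews the known conditions, states the results and gives examples. Section 4 contains the proofs, and Section 5 lists open problems.

## 2 Reweighted Belief Propagation, free energy and Ihara's formula

Let $G=(V,E)$ be a finite graph without loops. Parallel edges are allowed and are treated as distinct factors. We write $e=ij$ if the ends of $e$ are $i$ and $j$. The model is

$$p(\boldsymbol x)=\frac1Z\exp\Big(\sum_{e=ij}J_ex_ix_j+\sum_{i}h_ix_i\Big),\qquad \boldsymbol x\in\{\pm1\}^V. \tag{1}$$

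For $s:E\to\{\pm1\}$, the model *has sign $s$* if $s_eJ_e\ge0$ for all $e$. The fields $h_i$ are arbitrary.

Given positive edge weights $\rho_e$, reweighted LBP [4, 5] updates the normalized message from $e=ij$ to $j$ by

$$\mu^{new}_{e\to j}(x_j)\propto\sum_{x_i}\exp\Big(\frac{J_e}{\rho_e}x_ix_j+h_ix_i\Big)\,\mu_{e\to i}(x_i)^{-1}\prod_{f\ni i}\mu_{f\to i}(x_i)^{\rho_f}. \tag{2}$$

Ordinary LBP is the case $\rho\equiv1$.

### 2.1 The reweighted free energy

Let $L(G)$ be the closed polytope of pseudomarginals $q=\{q_i,q_e\}$. Here $q_i$ is a distribution on $\{\pm1\}$, and $q_e$, for $e=ij$, is a distribution on $\{\pm1\}^2$ with marginals $q_i$ and $q_j$. The interior of $L(G)$ consists of the points with all entries positive. We use the affine coordinates $m_i=\mathrm E_{q_i}[x_i]$ and $\chi_e=\mathrm E_{q_e}[x_ix_j]$.

Write $H_i$ for the entropy of $q_i$ and $I_e$ for the mutual information of $q_e$. For $\rho\in\mathbb R_{\ge0}^E$ put

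$$F_\rho(q)=-\sum_eJ_e\chi_e-\sum_ih_im_i-\sum_iH_i+\sum_e\rho_eI_e,\qquad \log Z_\rho=-\min_{L(G)}F_\rho. \tag{3}$$

The estimate $Z_\rho$ is continuous in $(J,h,\rho)$ and nonincreasing in $\rho$. For positive $\rho$, the fixed points of (2) are in bijection with the interior stationary points of $F_\rho$ [2, 4, 5].

### 2.2 The quadratic form of Ihara's formula

For $|\beta|<1$ define

$$K_\beta(a,b)=\frac{\beta^2(a^2+b^2)-2\beta ab}{1-\beta^2}=\frac{(a-\beta b)^2}{1-\beta^2}-a^2. \tag{4}$$

For $\boldsymbol\beta\in(-1,1)^E$ and $y\in\mathbb R^V$ put

$$Q_{\boldsymbol\beta}(y)=\sum_iy_i^2+\sum_{e=ij}\rho_eK_{\beta_e}(y_i,y_j).$$

When $\rho\equiv1$, the multivariable Ihara formula [6] expresses the graph zeta function as $\zeta_G(\boldsymbol\beta)^{-1}=\det Q_{\boldsymbol\beta}\prod_e(1-\beta_e^2)$. We need only the following local version of the connection, due to [6], between this form and the Hessian.

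**Lemma 1.** *Let $q$ move along an affine line in the interior of $L(G)$. Put $y_i=m_i'/\sqrt{1-m_i^2}$, and let $\beta_e$ be the correlation coefficient of $q_e$. Then $H_i''=-y_i^2$, and $I_e''\ge K_{\beta_e}(y_i,y_j)$ for $e=ij$.*

*Proof.* Along a line, the entropy of a distribution $\pi$ has second derivative $-\sum_x\pi'(x)^2/\pi(x)$. This gives the first assertion. It also gives

$$I_e''=\mathrm E_{q_e}[\phi^2]-y_i^2-y_j^2,\qquad \phi=q_e'/q_e.$$

The functions $\xi_i=(x_i-m_i)/\sqrt{1-m_i^2}$ and $\xi_j$ are unit vectors in $L^2(q_e)$ with inner product $\beta_e$. Their inner products with $\phi$ are $y_i$ and $y_j$. Projecting $\phi$ onto their span, we obtain

$$\mathrm E_{q_e}[\phi^2]\ge\frac{y_i^2+y_j^2-2\beta_ey_iy_j}{1-\beta_e^2}=K_{\beta_e}(y_i,y_j)+y_i^2+y_j^2.\qquad\square$$

## 3 Signed graphs and weights with an upper bound

### 3.1 Existing conditions for bounds

Let $E(U)$ be the set of edges with both ends in $U$, and put $\rho(B)=\sum_{e\in B}\rho_e$. The convex hull of the incidence vectors of forests is [9]

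$$\mathcal T(G)=\{\rho\ge0:\ \rho(E(U))\le|U|-1\text{ for all nonempty }U\subseteq V\}.$$

The basic result is due to Wainwright, Jaakkola and Willsky.

**Theorem 1** ([4]). *If $\rho\in\mathcal T(G)$, then $Z\le Z_\rho$ for every model on $G$.*

Its entropy form, $H(X)\le\sum_iH_i-\sum_e\rho_eI_e$, is an average of the tree inequalities of Chow and Liu [10].

Loh and Wibisono [11] showed that, for $\rho\in[0,1]^E$, the function $F_\rho$ is convex exactly when $\rho(E(U))\le|U|$ for all $U$. They and Behjoo and Chertkov [12] found that weights beyond $\mathcal T(G)$ can give better estimates, but they did not determine when these estimates remain upper bounds. Tighter bounds are available from planar subgraphs [13] or larger regions [14], at the price of a different algorithm.

The conditions in Theorem 1 and in [11] ignore the signs. For $\rho\equiv1$ the signs are known to matter. Ruozzi [15] proved $Z_1\le Z$ for attractive models. Weller and Jebara [7] reproved this by clamping, and Watanabe [17] recently decomposed the gap into terms that are all nonnegative exactly for balanced models. The result closest to ours is Weller's reverse inequality $Z\le Z_1$ on a single frustrated cycle [16, Section 6.3].

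### 3.2 Statement of the main theorem

A cycle of a signed graph $(G,s)$ is *positive* if the product of its signs is $+1$, and *frustrated* otherwise. For $U\subseteq V$ and $g:U\to\{\pm1\}$, put

$$E(U,g)=\{e=ij\in E(U):\ s_e=g_ig_j\}.$$

A subgraph on $U$ is *balanced* if its edges lie in some $E(U,g)$. Equivalently, all of its cycles are positive [18].

**Definition 1.** The *signed forest polytope* is

$$\mathcal P(G,s)=\{\rho\ge0:\ \rho(E(U,g))\le|U|-1\text{ for all nonempty }U\subseteq V\text{ and all }g:U\to\{\pm1\}\}.$$

**Definition 2.** For $e=ij$, the *signed mutual information* $I_e^s$ equals $I_e$ if $s_e(\chi_e-m_im_j)>0$, and equals $0$ otherwise.

**Theorem 2.** *Let $(G,s)$ be a signed graph and $\rho\in\mathbb R_{\ge0}^E$. The following are equivalent.*

1. *$Z\le Z_\rho$ for every model with sign $s$.*
2. *$\rho\in\mathcal P(G,s)$.*
3. *Every random vector $X\in\{\pm1\}^V$ satisfies*
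$$H(X)\le\sum_iH_i-\sum_e\rho_eI^s_e, \tag{5}$$
*where the right side is evaluated at the marginals of $X$.*
4. *Every real positive definite matrix $R=(r_{ij})_{i,j\in V}$ with unit diagonal satisfies*
$$\det R\le\prod_{e=ij:\ s_er_{ij}>0}(1-r_{ij}^2)^{\rho_e}. \tag{6}$$

The weight $\rho\equiv1$ belongs to $\mathcal P(G,s)$ exactly when every balanced subgraph is a forest. This settles the question for ordinary LBP.

**Corollary 1.** *The Bethe approximation is an upper bound for all models with sign $s$ if and only if $(G,s)$ has no positive cycle.*

In the language of [3], the forbidden signed minor for uniqueness is a vertex with two positive loops. For the upper bound it is a vertex with one positive loop.

The next two theorems show that the bound is read off from a fixed point, and that it improves on Theorem 1 whenever there is frustration.

**Theorem 3.** *Let $\rho\in\mathcal P(G,s)$ be positive. For every model with sign $s$, the update (2) has exactly one fixed point, and $F_\rho=-\log Z_\rho$ at that point.*

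**Theorem 4.** *Let $G$ be connected. Then $\mathcal T(G)\subseteq\mathcal P(G,s)\subseteq2\mathcal T(G)$, and the first inclusion is an equality if $(G,s)$ is balanced. If it is not balanced, then every model with sign $s$ and all $J_e\ne0$ satisfies*

$$Z\le\min_{\rho\in\mathcal P(G,s)}Z_\rho<\min_{\tau\in\mathcal T(G)}Z_\tau.$$

Explicit points of $\mathcal P(G,s)$ are given below. The polytope as a whole is hard to approximate within any constant better than the factor two of Theorem 4.

**Theorem 5.** *Fix $0<\varepsilon<1/2$. Given $(G,s)$ and a rational $\tau\in\mathcal T(G)$, it is NP-hard to distinguish the case $(1+\varepsilon)\tau\notin\mathcal P(G,s)$ from the case $(2-\varepsilon)\tau\in\mathcal P(G,s)$.*

### 3.3 Examples and comparison

In this subsection $G$ is simple and has $n$ vertices.

**(Ex.1) Complete graphs.** If all signs are minus, the balanced subgraphs are the bipartite ones. The largest admissible uniform weight on $K_n$ is therefore $(n-1)/\lfloor n^2/4\rfloor$, which is about $4/n$. Theorem 1 allows $2/n$, and $F_\rho$ is convex only up to $2/(n-1)$. Condition 4 says that every positive definite $n\times n$ correlation matrix satisfies

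$$\det R\le\prod_{i<j:\ r_{ij}<0}(1-r_{ij}^2)^{(n-1)/\lfloor n^2/4\rfloor},$$

and that the exponent is best possible.

**(Ex.2) Planar antiferromagnets.** A bipartite planar graph on $k$ vertices has at most $2(k-1)$ edges. Hence $\rho\equiv1/2$ gives an upper bound for every repulsive model on a planar graph, with arbitrary fields. On a triangulation, Theorem 1 allows a uniform weight of at most $(n-1)/(3n-6)$, which tends to $1/3$.

**(Ex.3) A spectral weight.** Let $d$ be the maximum degree, and let $\Lambda\ge0$ be the largest eigenvalue of the signed adjacency matrix $A$. Then $\mathcal P(G,s)$ contains the uniform weight

$$\rho\equiv\frac4{d+\Lambda+2}. \tag{7}$$

To see this, put $k=|U|$ and extend $g$ by zero. Then

$$4|E(U,g)|=2|E(U)|+g^{\mathsf T}Ag\le k\min(d,k-1)+k\min(\Lambda,k-1)\le(d+\Lambda+2)(k-1).$$

Every $d$-regular graph with $d\ge2$ has a signing with $\Lambda\le2\sqrt{d-1}$ [19]. For such signs (7) is asymptotic to $4/d$ as $d\to\infty$, whatever the girth. A uniform weight in $\mathcal T(G)$ is less than $2/d$.

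**(Ex.4) Comparison with decomposition bounds.** Take a signed $d$-regular graph with $\Lambda\le2\sqrt{d-1}$ and girth $\ell$. Put $J_e=ts_e$ and $h=0$, and let $t\downarrow0$. Then $\log Z=n\log2+|E|t^2/2+O(t^3)$. For the weight (7), Theorem 3 shows that the symmetric fixed point gives $\log Z_\rho=n\log2+|E|\rho\log\cosh(t/\rho)$. Thus

$$\log Z_\rho-\log Z=\frac{d+\Lambda-2}{4}\cdot\frac{|E|t^2}2+O(t^3). \tag{8}$$

The bounds of [4, 13] have the form $\sum_ap_a\log Z(\theta^a)$. Here $(J,h)=\sum_ap_a\theta^a$ is a convex combination, and the interactions of $\theta^a$ are supported on an edge set $E_a\subseteq E$. Suppose that $|E_a|\le N$ for all $a$.

Apply the Gibbs variational principle to $\theta^a$ with the distribution $2^{-n}(1+b\sum_{e=ij\in E_a}s_ex_ix_j)$, where $b=|E|t/N$. After averaging over $a$, this shows that the bound is at least $n\log2+|E|tb-Nb^2/2-O(t^3)$. Its error is therefore at least

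$$\Big(\frac{|E|}N-1\Big)\frac{|E|t^2}2-O(t^3),$$

uniformly over all such decompositions.

For trees we may take $N=n$, and for planar subgraphs Euler's formula allows $N=\ell n/(\ell-2)$. The factor in parentheses is then $d/2-1$ and $d/2-d/\ell-1$, respectively. For large $d$ and $\ell$, the leading term of (8) is thus at most $1/2+o(1)$ times that of the best tree or planar decomposition.

## 4 Proofs: conditions in terms of the quadratic form

### 4.1 Graph theoretic results

We first express membership in $\mathcal P(G,s)$ through the form $Q_{\boldsymbol\beta}$. The level set argument is a signed version of threshold rounding for dense subgraphs [20]. An unsigned count of the same kind is applied to pole orders in [21].

**Lemma 2.** *For $\rho\in\mathbb R^E_{\ge0}$ the following are equivalent.*

1. *$\rho\in\mathcal P(G,s)$.*
2. *$Q_{\boldsymbol\beta}(y)\ge y_v^2$ for all $v\in V$, all $y\in\mathbb R^V$, and all $\boldsymbol\beta$ with $s_e\beta_e\in[0,1)$ for every $e$.*

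*Proof of $1\Rightarrow2$.* The second expression in (4) and symmetry give $K_\beta(a,b)\ge-\min(a^2,b^2)$. The first expression gives $K_\beta(a,b)\ge0$ when $\beta ab\le0$. Put $U_\lambda=\{i:y_i^2>\lambda\}$ and $g=\operatorname{sgn}y$. Then

$$Q_{\boldsymbol\beta}(y)-y_v^2\ge\sum_{i\ne v}y_i^2-\sum_{e=ij:\ s_ey_iy_j>0}\rho_e\min(y_i^2,y_j^2)=\int_0^\infty\Big(|U_\lambda\setminus\{v\}|-\rho(E(U_\lambda,g))\Big)\,d\lambda.$$

The integrand is nonnegative by Definition 1. $\square$

*Proof of $2\Rightarrow1$.* Given $(U,g)$, choose $v\in U$, and let $y=g$ on $U$ and $y=0$ elsewhere. Let $\beta_e=bs_e$ on $E(U,g)$ and $\beta_e=0$ elsewhere. Then $Q_{\boldsymbol\beta}(y)=|U|-\frac{2b}{1+b}\rho(E(U,g))\ge1$. Let $b\uparrow1$. $\square$

### 4.2 Proof of Theorem 2

The following lemma is the main step. Removing the entropy of one vertex and then clamping that vertex is an idea of Weller and Jebara [7], who obtained the opposite curvature for attractive models. Clamping for weights in the spanning tree polytope is treated in [8]. Here the truncation in Definition 2 is essential, because the lemma is false in general with $I_e$ in place of $I_e^s$.

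**Lemma 3.** *If $\rho\in\mathcal P(G,s)$, then for every $v\in V$ the function*

$$\Psi_v=\sum_{i\ne v}H_i-\sum_e\rho_eI_e^s$$

*is continuous and concave on $L(G)$.*

*Proof.* Two binary variables are independent exactly when their covariance $c_e=\chi_e-m_im_j$ vanishes. Hence $I_e=0$ where $c_e=0$, and $I^s_e$ is continuous on $L(G)$. In the interior, $I_e$ is smooth and nonnegative, so its gradient also vanishes where $c_e=0$. Thus $I_e^s$ is $C^1$ in the interior.

By continuity it suffices to prove concavity on interior segments. On such a segment each $c_e$ is a polynomial in the parameter, so it vanishes either identically or at finitely many points. Outside a finite set of points, therefore, $I_e^s$ coincides locally with $I_e$ if $s_ec_e>0$, and with $0$ otherwise.

Let $\beta_e$ be the correlation coefficient of $q_e$ in the first case, and put $\beta_e=0$ in the second. Since $K_0=0$, Lemmas 1 and 2 give

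$$-\Psi_v''\ge Q_{\boldsymbol\beta}(y)-y_v^2\ge0.$$

The derivative $\Psi_v'$ is continuous, so it is nonincreasing on the whole segment. $\square$

Let $F_\rho^s$ be the function (3) with $I_e^s$ in place of $I_e$. The truncation does not change the minimum.

**Lemma 4.** *For a model with sign $s$ and any $\rho\ge0$, we have $F_\rho^s\le F_\rho$ and $\min F_\rho^s=\min F_\rho$.*

*Proof.* The inequality follows from $I_e^s\le I_e$. Given $q$, replace $q_e$ by the product $q_iq_j$ on every edge with $s_ec_e<0$, and call the result $\hat q\in L(G)$. The vertex marginals are unchanged, no term $J_e\chi_e$ decreases, and $I_e(\hat q)=I^s_e(q)$ for every $e$. Hence $F_\rho(\hat q)\le F^s_\rho(q)$. $\square$

We now prove the implications $2\Rightarrow3\Rightarrow1\Rightarrow2$ and $2\Leftrightarrow4$ of Theorem 2. Note that if $\rho\in\mathcal P(G,s)$, then its restriction to $G-v$ belongs to $\mathcal P(G-v,s)$.

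*Proof of $2\Rightarrow3$.* We use induction on $|V|$. For one vertex, (5) is an equality.

Fix $v\in V$. Let $q$ be the marginals of $X$, and let $q^a$ be its marginals given $X_v=a$, for each value $a$ of positive probability. Then $q=\sum_aq_v(a)q^a$.

At $q^a$, every edge incident to $v$ has zero mutual information. So $\Psi_v(q^a)$ is the right side of (5) for the conditional distribution on $G-v$. By Lemma 3 and the induction hypothesis,

$$\Psi_v(q)\ge\sum_aq_v(a)\Psi_v(q^a)\ge\sum_aq_v(a)H(X\mid X_v=a)=H(X)-H_v.$$

This is (5). $\square$

*Proof of $3\Rightarrow1$.* Let $X$ have the distribution (1), and let $q$ be its marginals. By (5) and Lemma 4,

$$\log Z=\sum_eJ_e\chi_e+\sum_ih_im_i+H(X)\le-F^s_\rho(q)\le\log Z_\rho.\qquad\square$$

*Proof of $1\Rightarrow2$.* Suppose that $B=E(U,g)$ satisfies $\rho(B)>|U|-1$. Some connected component of $(U,B)$ then violates its own inequality, so we may assume that $(U,B)$ is connected.

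Take $h=0$, $J_e=\lambda s_e$ on $B$, and $J_e=0$ elsewhere. The configurations equal to $\pm g$ on $U$ give

$$\log Z-\lambda|B|\ge(|V|-|U|+1)\log2. \tag{9}$$

On the other hand,

$$\log Z_\rho-\lambda|B|=\max_{L(G)}\Big[\sum_iH_i-\sum_e\rho_eI_e-\lambda\sum_{e\in B}(1-s_e\chi_e)\Big].$$

By compactness, as $\lambda\to\infty$ this tends to the maximum of $\sum_iH_i-\sum_e\rho_eI_e$ on the face where $s_e\chi_e=1$ for all $e\in B$. On that face, the two ends of each edge of $B$ determine each other. By connectedness, the numbers $H_i$ for $i\in U$ and $I_e$ for $e\in B$ have a common value in $[0,\log2]$. The limit is therefore at most

$$\big(|V|-|U|+\max\{0,|U|-\rho(B)\}\big)\log2,$$

which is less than the right side of (9). Hence $Z_\rho<Z$ for large $\lambda$. By continuity, this remains true after a small perturbation that makes $s_eJ_e>0$ on all edges. $\square$

*Proof of $2\Rightarrow4$.* We again use induction, the case of one vertex being trivial. This time we condition on $v$ gradually, as in stochastic localization [22].

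Let $w$ be the column of $R$ indexed by $v$. For $0<t\le1$ put

$$\Sigma(t)=R-(1-t)ww^{\mathsf T}=tR+(1-t)(R-ww^{\mathsf T}).$$

The matrix $R-ww^{\mathsf T}$ vanishes in row and column $v$, and its remaining block is a positive definite Schur complement. So $\Sigma(t)$ is positive definite. Let $R(t)=(r_{ij}(t))$ be its normalization to unit diagonal, and put $y_i=w_i\sqrt{t/\Sigma_{ii}(t)}$.

For the principal submatrix indexed by $S\subseteq V$,

$$t\frac d{dt}\log\det\Sigma_S=t\,w_S^{\mathsf T}\Sigma_S^{-1}w_S=y_S^{\mathsf T}R_S(t)^{-1}y_S.$$

For $S=\{i\}$ this equals $y_i^2$. For $S=V$ it equals $1=y_v^2$, because column $v$ of $\Sigma(t)$ is $tw$ and $w_v=1$. Together with the case $S=\{i,j\}$, these give

$$t\frac d{dt}\log\det R(t)=y_v^2-\sum_iy_i^2,\qquad t\frac d{dt}\log(1-r_{ij}(t)^2)=K_{r_{ij}(t)}(y_i,y_j).$$

For $e=ij$, let $\beta_e=r_{ij}(t)$ if $s_er_{ij}(t)>0$, and $\beta_e=0$ otherwise. The function

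$$f(t)=\sum_e\rho_e\log(1-\beta_e^2)-\log\det R(t)$$

is $C^1$, and $tf'(t)=Q_{\boldsymbol\beta}(y)-y_v^2\ge0$ by Lemma 2.

As $t\downarrow0$, we have $r_{iv}(t)=y_i\to0$ for $i\ne v$. The block of $R(t)$ on $V\setminus\{v\}$ tends to the normalized Schur complement. The induction hypothesis gives $f(0+)\ge0$. Hence $f(1)\ge0$, which is (6). $\square$

*Proof of $4\Rightarrow2$.* Given $(U,g)$ and $0<\eta<1$, put $r_{ij}=(1-\eta)g_ig_j$ for distinct $i,j\in U$. Let all other off-diagonal entries be zero. Then $R$ is positive definite, and

$$\det R=\eta^{|U|-1}\big(|U|(1-\eta)+\eta\big)\ge\eta^{|U|-1}.$$

The right side of (6) is at most $(2\eta)^{\rho(E(U,g))}$. Letting $\eta\downarrow0$ gives $\rho(E(U,g))\le|U|-1$. $\square$

### 4.3 Proofs of Theorems 3 and 4

Fix a model with sign $s$ and a weight $\rho\in\mathcal P(G,s)$. By Lemma 3, $F^s_\rho+H_v$ is convex for every $v$. Hence $F_\rho^s$ is convex, and it is strictly convex on every segment along which some $m_v$ varies.

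**Lemma 5.** *Every minimizer $q$ of $F_\rho$ has $|m_v|<1$ for all $v$. If $\rho_e>0$, then $q_e$ is positive and $\operatorname{sgn}c_e=\operatorname{sgn}J_e$.*

*Proof.* By Lemma 4, $q$ also minimizes $F^s_\rho$. Suppose that $m_v=\pm1$. Let $q^\eta$ be the mixture of $q$ with the uniform pseudomarginals, with weight $\eta$ on the latter. Convexity of $F^s_\rho+H_v$ gives

$$F^s_\rho(q^\eta)\le F^s_\rho(q)+O(\eta)-H_v(q^\eta).$$

Since $H_v(q^\eta)/\eta\to\infty$ as $\eta\downarrow0$, this contradicts minimality.

Now fix the vertex marginals. We have

$$\frac{\partial F_\rho}{\partial\chi_e}=\frac{\rho_e}4\log\frac{q_e(+,+)\,q_e(-,-)}{q_e(+,-)\,q_e(-,+)}-J_e. \tag{10}$$

If $\rho_e>0$, this increases strictly from $-\infty$ to $+\infty$ over the range of $\chi_e$. So the minimizing $q_e$ is positive and makes (10) vanish. The logarithm in (10) has the sign of $c_e=4\big(q_e(+,+)q_e(-,-)-q_e(+,-)q_e(-,+)\big)$, which proves the last assertion. $\square$

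*Proof of Theorem 3.* By Lemma 5, a minimizer of $F_\rho$ is an interior stationary point. So a fixed point exists.

Conversely, let $q$ be any interior stationary point. By (10), $s_ec_e\ge0$ for all $e$. Hence $F^s_\rho$ and $F_\rho$ have the same value and the same gradient at $q$. It follows that $q$ minimizes the convex function $F^s_\rho$, and Lemma 4 gives $F_\rho(q)=-\log Z_\rho$.

By the strict convexity noted above, two such points have the same vertex marginals. By (10) they then coincide. $\square$

*Proof of Theorem 4.* The first inclusion follows from $E(U,g)\subseteq E(U)$. If $(G,s)$ is balanced, then $E(U)=E(U,g)$ for a suitable $g$, so the two polytopes agree. For uniformly random $g$, each edge of $E(U)$ lies in $E(U,g)$ with probability $1/2$. Averaging the inequalities of Definition 1 therefore gives the second inclusion.

Suppose that $(G,s)$ is not balanced, and let $\tau$ minimize $Z_\tau$ over $\mathcal T(G)$. By monotonicity we may take $\tau$ to be a convex combination of spanning trees. Let $T$ be one of them, with coefficient $\kappa>0$.

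Choose $g$ with $T\subseteq E(V,g)$, and choose an edge $e\notin E(V,g)$. The only cycle of $T+e$ is frustrated, so the incidence vector of $T+e$ lies in $\mathcal P(G,s)$. By convexity, so does $\rho=\tau+\kappa\mathbf 1_e$.

Let $q$ minimize $F_\rho$. Since $J_e\ne0$, Lemma 5 gives $I_e(q)>0$. Therefore

$$\log Z_\tau\ge-F_\tau(q)=\log Z_\rho+\kappa I_e(q)>\log Z_\rho.$$

The remaining inequality, $Z\le\min Z_\rho$, is Theorem 2. $\square$

### 4.4 Proof of Theorem 5

We use the following consequence of the PCP theorem of Samorodnitsky and Trevisan.

**Theorem 6** ([23]). *Fix an integer $u\ge2$ and put $k=u^2+2u$. Given a list of Boolean constraints, each on at most $k$ variables, it is NP-hard to distinguish the following cases.*

- *(Yes) Some assignment satisfies at least $3/4$ of the constraints.*
- *(No) Every assignment satisfies at most a fraction $2^{1-u^2}$ of them.*

Our graph joins conjunctions to copies of their variables. This idea is taken from [24], where a related ratio problem is shown to be hard under a hypothesis on random instances. We use tuples of constraints in place of randomness.

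**Construction.** Put $\delta=\varepsilon/4$, and choose $u$ so that $2^{2u+1}e^{-\delta^2k}\le1/2$. Then choose an integer $t\ge2$ so large that $\nu=\lceil k(4/3)^t/\varepsilon\rceil$ satisfies

$$2\nu\,4^{k+2}\,2^{-t}\le1. \tag{11}$$

All these constants depend only on $\varepsilon$.

Let the instance have $M$ constraints. By adding dummy variables, we may assume that each constraint has exactly $k$ distinct variables. Let variable $i$ occur in $d_i\ge1$ constraints. A *clause* is a pair $c=(C,a)$, where $C$ is a constraint and $a$ is a satisfying $\pm1$ assignment of its variables. Each constraint has at most $2^k$ clauses.

For each variable $i$, create a set $W_i$ of $d_iM^{t-1}$ vertices. The union $W$ of these sets has $kM^t$ vertices. For each $t$-tuple of clauses $c_b=(C_b,a_b)$, $1\le b\le t$, create $\nu$ *test vertices*. For every $b$ and every $i\in C_b$, join each of these test vertices to each vertex of $W_i$ by an edge of sign $a_b(i)$ and weight $\tau_e=1/(tk|W_i|)$.

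The construction has polynomial size. The weights at each test vertex sum to one. If every test vertex picks one incident edge with these probabilities, the result is a forest of stars. Hence $\tau\in\mathcal T(G)$.

**The Yes case.** Fix an assignment that satisfies at least $3/4$ of the constraints. Let $U$ consist of $W$ and the test vertices all of whose clauses agree with this assignment. The number $N$ of these test vertices is at least $\nu(3M/4)^t\ge kM^t/\varepsilon$.

Let $g$ be the assignment on $W$, and let $g=+1$ on the test vertices. Then

$$(1+\varepsilon)\,\tau(E(U,g))=(1+\varepsilon)N\ge N+kM^t=|U|.$$

So $(1+\varepsilon)\tau\notin\mathcal P(G,s)$.

**The No case.** Fix $(U,g)$ and put $S=U\cap W$. If $S$ is empty, then so is $E(U,g)$. Otherwise define

$$\gamma=\frac{|S|}{kM^t}\in(0,1],\qquad\gamma_i=\frac{|S\cap W_i|}{|W_i|},\qquad z_i=\frac1{|W_i|}\sum_{w\in S\cap W_i}g_w.$$

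At a test vertex of $U$ with $g=+1$, the edges of $E(U,g)$ have total weight

$$\frac1{tk}\sum_{b=1}^t\sum_{i\in C_b}\frac{\gamma_i+a_b(i)z_i}2. \tag{12}$$

Call a tuple of clauses *heavy* if (12) exceeds $1/2+\delta$. Let $\alpha M^t$ be the number of heavy tuples.

**Claim 1.** $\alpha\le2^{-t}$.

*Proof of Claim 1.* Put $z(c)=\sum_{i\in C}a(i)z_i$. Since $\gamma_i\le1$, a heavy tuple has $\sum_bz(c_b)>2\delta kt$.

Assign the variables independently at random with means $\delta z_i$. We have $1+x\ge e^{x-x^2}$ for $|x|\le1/2$. So the assignment agrees with $c$ with probability at least $2^{-k}e^{\delta z(c)-\delta^2k}$. The sum of these probabilities over all clauses is the expected number of satisfied constraints, which is at most $2^{1-u^2}M$. Thus

$$\frac1M\sum_ce^{\delta z(c)-2\delta^2k}\le2^{2u+1}e^{-\delta^2k}\le\frac12.$$

In the $t$-th power of the left side, each heavy tuple contributes at least $M^{-t}$. $\blacksquare$

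**Claim 2.** $\alpha\le(2^{k+1}\sqrt\gamma)^t$.

*Proof of Claim 2.* Put $\gamma_C=\frac1k\sum_{i\in C}\gamma_i\in[0,1]$. Its average over the constraints is $\gamma$. Since $|z_i|\le\gamma_i$, a heavy tuple has $\sum_b\gamma_{C_b}>t/2$. By convexity, $\gamma^{-x}\le1+x/\gamma$ for $x\in[0,1]$. Hence

$$\frac1M\sum_{c=(C,a)}\gamma^{1/2-\gamma_C}\le2^{k+1}\sqrt\gamma.$$

Again each heavy tuple contributes at least $M^{-t}$ to the $t$-th power of the left side. $\blacksquare$

The two claims give $\alpha=\alpha^{1-2/t}\alpha^{2/t}\le4^{k+2}2^{-t}\gamma$. Test vertices with $g=-1$ are handled in the same way, with $-z_i$ in place of $z_i$.

By (11), at most $\gamma M^t<|S|$ test vertices of $U$ carry weight more than $1/2+\delta$ in $E(U,g)$. So there are at most $|S|-1$ of them, and each carries weight at most one. Since $(2-\varepsilon)(1/2+\delta)\le1$, we conclude that

$$(2-\varepsilon)\,\tau(E(U,g))\le|U\setminus S|+(|S|-1)=|U|-1.$$

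Thus $(2-\varepsilon)\tau\in\mathcal P(G,s)$. $\square$

## 5 Concluding remarks

We have determined, for every signed graph, the edge weights for which reweighted belief propagation bounds the partition function from above at all strengths and fields. Only the balanced subgraphs constrain the weights. Theorem 3 concerns the fixed point, and it does not assert that the iteration (2) converges. The bound can in any case be computed by minimizing the convex function $F_\rho^s$.

Two questions remain open. First, Theorem 5 leaves room for efficient optimization over $\mathcal P(G,s)$ on special classes, such as planar graphs. Second, the same polytope governs both binary and Gaussian entropies, by (5) and (6). It is natural to ask whether it also gives upper bounds for variables with many ordered states, where a sign specifies a supermodular or a submodular interaction. Our proof of Lemma 3 uses the fact that one covariance determines whether two binary variables are independent, so it does not cover that case.
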